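# Short Sketches Are Local: A Sharp Limit on Randomized Co-Clustering of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized co-clustering algorithms read a directed network through short summaries of its rows and columns, collected in a few passes. We determine how accurate such algorithms can be under the stochastic co-block model with $n$ nodes and degrees of order $d$. Suppose that over $T$ adaptive passes each node publishes at most $(\frac12-\varepsilon)\log_2 n$ bits, computed arbitrarily from its outgoing and incoming edges. We prove that, for $T$ up to a small multiple of $\log n/\log d$, no decoder asymptotically beats the Bayes rule that sees only the depth-$T$ neighborhood of a node. For bounded degrees and fixed $T$ this error is attained, and the constant $\frac12$ is sharp. When the clusters have equal expected degrees, beating a blind guess therefore requires either $\Omega(\log n/\log d)$ passes, as in random projection, or $\Omega(\log n)$ bits per node, as in random sampling. The main tool is a decoupling inequality for messages sent by nodes that share edges.

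## 1. Introduction

Co-clustering groups the nodes of a directed network twice, once by the edges they send and once by the edges they receive. Spectral co-clustering (Rohe, Qin and Yu, 2016) does this with the singular vectors of the adjacency matrix $A$. For large networks, Guo, Qiu, Zhang and Chang (2020) proposed two randomized substitutes. One multiplies $A$ and $A^\intercal$ by thin test matrices, and the other samples the edges. In their four-parameter stochastic co-block model (ScBM) with degree $d\gtrsim\log n$, both misclassify an $O(1/d)$ fraction of the nodes when the other parameters are fixed.

Each method has a cost. The guarantee for projection assumes $q=cn^{1/\tau}$ power iterations, although the experiments use $q\le2$ and the small number of passes is a main attraction of the method. Sampling needs only one pass, but it spends about $\log_2n$ bits to name each retained neighbor. Could better test matrices, nonlinear summaries or an unlimited decoder give few passes and few bits at once?

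We show that they cannot. Our contributions are the following.

- **A lower bound for all short sketches.** With at most $(\frac12-\varepsilon)\log_2n$ bits per node, $T$ passes are no more useful than the depth-$T$ neighborhood of a node (Theorem 5). The summaries and the decoder are unrestricted, both $T$ and $d$ may grow with $n$, and the numbers of row and column clusters may differ.
- **The exact error and a sharp threshold.** For bounded degrees and fixed $T$, the optimal error has the same limit for every diverging budget below $(\frac12-\varepsilon)\log_2n$. With $(\frac12+\varepsilon)\log_2n$ bits, a two-sided random projection can do strictly better (Theorem 7).
- **A dichotomy.** If degrees do not reveal the clusters, every algorithm must use as many passes as power iteration or as many bits as sampling, up to constants (Corollary 6 and Theorem 8).

### 1.1 Related works

The closest result on block models is due to Zhang and Tang (2022). They find how many power iterations the randomized SVD needs at polynomial degrees, with a matching lower bound for the subspace that this algorithm returns. Bounds for whole classes of algorithms are known under Gaussian noise. Simchowitz, El Alaoui and Recht (2018) treat adaptive matrix–vector products. Celentano, Montanari and Wu (2020) find the exact error of first-order methods after a fixed number of steps, also by comparison with a tree.

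Our computational model is the broadcast congested clique, or multi-round distributed sketching. If each node sees only its own row, the inputs are independent given the planted structure, a fact used by Chen and Grossman (2019). Co-clustering uses rows and columns, so each edge is seen twice. This sharing gives algorithms real power (Ahn, Guha and McGregor, 2012) and is a recognized obstacle to lower bounds. Known bounds with shared edges, such as those of Yu (2021) and Assadi, Kol and Zhang (2022), allow longer messages but use specially constructed graphs. Pai and Pemmaraju (2019) prove an $\Omega(\log n)$ bound for randomized one-bit protocols that list all connected components, where the answer itself has order $n\log n$ bits. A clustering has only $O(n)$ bits. We know of no earlier lower bound growing with $n$ for clustering a block model from two-sided sketches.

*Table 1: Lower bounds for iterative and sketched estimation.*

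| | Data | Algorithms covered | Conclusion |
|---|---|---|---|
| Zhang and Tang | Random graphs | Randomized SVD | Number of iterations |
| Simchowitz et al. | Gaussian | Exact linear queries | Number of queries |
| Celentano et al. | Gaussian | First-order methods | Exact error for fixed $T$ |
| This work | Sparse ScBM | All short two-sided sketches | Number of passes, and exact error for fixed $T,d$ |

The proof borrows several ideas. Interpolation over edges comes from Franz and Leone (2003) and Abbe and Montanari (2015), and revealing data in random order from Radhakrishnan (1997). The pinning argument is due to Montanari (2008) and Raghavendra and Tan (2012); it also appears in a recent distributed lower bound (arXiv:2612.20743). Round elimination goes back to Miltersen et al. (1998), and the comparison of block models with trees to Mossel, Neeman and Sly (2015). The new step is Lemma 3.

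Section 2 defines the algorithms and Section 3 states the results. Section 4 discusses consequences and limitations, and Section 5 concludes. The proofs are in the appendix.

## 2. Sketched co-clustering

### 2.1 The two randomized schemes

The projection method of Guo et al. (2020), RP-SCC, forms $(AA^\intercal)^qA\Omega$ and $(A^\intercal A)^qA^\intercal\Gamma$ for random test matrices $\Omega,\Gamma$. It compresses $A$ onto their ranges and clusters the singular vectors of the result. The sampling method, RS-SCC, retains a random subset of the edges and clusters the singular vectors of the sparser matrix.

### 2.2 General sketches

**Definition 1.** A *$(T,b)$-sketch* has fixed message lengths $b_1,\dots,b_T\ge1$ with sum at most $b$. In pass $t$, each node $v$ publishes $M_{t,v}\in\{0,1\}^{b_t}$. This message is an arbitrary function of $v$, the row $A_{v*}$, the column $A_{*v}$, all messages from earlier passes, and a shared random seed. We write $\Pi_t$ for the messages of the first $t$ passes. The output is an arbitrary function of $\Pi_T$ and the seed.

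The algorithm may know the model parameters. A special kind of pass is a *$w$-bit product*. Here a vector $x$ is chosen from the earlier messages and the seed, and each entry of $Ax$, or of $A^\intercal x$, is published after rounding to $w$ bits by any rule.

If RP-SCC has $\ell$ test vectors in total and stores its products in $w$-bit words, it is a $(2q+2,(2q+2)\ell w)$-sketch. If RS-SCC retains at most $k$ edges per row, it is a $(1,O(k\log n))$-sketch.

## 3. Theoretical analysis

### 3.1 Preliminaries

**Definition 2.** Let $\pi$ be a fixed positive distribution on a finite set $\mathcal W$. The nodes have independent types $W_1,\dots,W_n\sim\pi$. A type $x$ determines a row cluster $g^y(x)\in[K^y]$ and a column cluster $g^z(x)\in[K^z]$, and every cluster occurs. Given $W$, the entries $A_{ij}\sim\mathrm{Bernoulli}(p(W_i,W_j))$, $i\ne j$, are independent, and $A_{ii}=0$. We assume $p\le\alpha_n$ and put
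$$d=n\alpha_n\ge1,\qquad D=2d+2.$$

The ScBM with random memberships is the case $p(x,x')=B_{g^y(x)g^z(x')}$. The degree-corrected model with finitely many propensity values is also covered, by including the propensities in the type. We state the results for row clusters; transposing $A$ gives the same results for column clusters. The misclustering rate is
$$\mathrm{Err}(\hat g)=\min_\sigma\frac1n\sum_{i=1}^n\mathbf 1\{\sigma(\hat g_i)\ne g^y(W_i)\},$$
where $\sigma$ ranges over the permutations of $[K^y]$.

Our benchmark is a branching process whose root has type $W_o\sim\pi$. For each $x'$, a vertex of type $x$ has independent Poisson numbers of out-children and in-children of type $x'$, with means $n\pi(x')p(x,x')$ and $n\pi(x')p(x',x)$. Let $\mathcal T_r$ be this tree up to depth $r$, with edge directions shown and types hidden. Its Bayes error is
$$R_r=1-\mathbb E\max_k\mathbb P\big(g^y(W_o)=k\mid\mathcal T_r\big).$$
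This is the error of $r$ rounds of belief propagation on the tree.

Entropy $H$ and mutual information $I$ use natural logarithms. Unless stated otherwise, $C$ depends only on $\pi$ and may change from line to line.

### 3.2 A lower bound for short sketches

Once both endpoints of an edge have spoken, their inputs are dependent in a way that the algorithm controls. The first lemma shows that a short message nevertheless says almost nothing about any type other than its sender's.

**Lemma 3.** Let $W\in\mathcal W^n$ have an arbitrary law, and let $\mathcal E$ be a set of ordered pairs of distinct nodes. Given $W$, let $G$ contain each $(i,j)\in\mathcal E$ independently with probability $p(W_i,W_j)\le\alpha_n\le\frac12$. Write $G_v$ for the edges of $G$ at $v$.

Let $M=(M_\tau)$ be a finite sequence of messages. Each $M_\tau$ has a fixed speaker $v(\tau)$ and a fixed positive length, and is a function of $G_{v(\tau)}$ and $M_{<\tau}$. Suppose that each node sends at most $b\ge1$ bits in total and that
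$$\delta:=(4^b/n)^{1/5}\le\tfrac14.$$
Put $\Phi=nd\delta\log^3n$.

(1) There is a function $\Theta$ of $(W,G)$ such that
$$H(\Theta)+\sum_\tau I\big(M_\tau;W\mid M_{<\tau},W_{v(\tau)},\Theta\big)\le C\Phi.\tag{3.1}$$

(2) If no node of a fixed set $U$ speaks after time $\tau_0$, then
$$I(W_U;M_{>\tau_0}\mid M_{\le\tau_0})\le I(W_U;W_{U^c})+C\Phi.\tag{3.2}$$

We apply (3.2) to neighborhoods of a fixed set $V_0$ of $m$ nodes. Let $V_r$ be the nodes within distance $r$ of $V_0$, ignoring directions. Let $\mathcal N_r$ be the set of edges with an endpoint in $V_{r-1}$, where $V_{-1}=\emptyset$. For a random variable $Z$, define
$$\mathrm{Acc}(Z)=\frac1m\sum_{v\in V_0}\mathbb E\max_k\mathbb P\big(g^y(W_v)=k\mid Z,(W_u)_{u\in V_0,\,u<v}\big).$$

**Lemma 4.** In the model of Definition 2, with $\kappa_r=C\alpha_n(m^2D^{2r}+mD^r\sqrt n)$,
$$I(W_{V_r};W_{V_r^c}\mid\mathcal N_r)\le\kappa_r,\qquad \mathrm{Acc}(\mathcal N_r)\le1-R_r+\sqrt{\kappa_r/(2m)}.$$

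Together, the lemmas let us exchange the last pass for one more layer of the neighborhood. Making this exchange $T$ times gives the main result.

**Theorem 5.** For $n\ge2$, every $(T,b)$-sketch satisfies
$$\mathbb E\,\mathrm{Err}(\hat g)\ \ge\ R_T-C(\log n)^{5/2}\left(\frac{4^b\,D^{10(T+1)}}{n}\right)^{1/20}.\tag{3.3}$$

The last term vanishes if $b\le(\frac12-\varepsilon)\log_2n$ and $(T+1)\log D\le\frac{\varepsilon}{10}\log n$. In this range, hearing the whole network and knowing the identities of one's neighbors give no advantage over local message passing.

The benchmark is simplest under the following condition, which holds in the four-parameter ScBM with uniform memberships:
$$\sum_{x'}\pi(x')p(x,x')\ \text{ and }\ \sum_{x'}\pi(x')p(x',x)\ \text{ do not depend on }x.\tag{C1}$$
Under (C1), the numbers of out-children and in-children have the same joint law for all types. The tree is then independent of $W_o$, so $R_T$ equals $R_0$, the error of always guessing the most likely cluster. Rearranging (3.3) gives the following.

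**Corollary 6.** Assume (C1) and fix $\varepsilon>0$. Every $(T,b)$-sketch with $\mathbb E\,\mathrm{Err}(\hat g)\le R_0-\varepsilon$ satisfies
$$2b+10(T+1)\log_2D\ \ge\ \log_2n-O(\log\log n).\tag{3.4}$$

Thus either $b=\Omega(\log n)$ or $T=\Omega(\log n/\log D)$. This holds however well the clusters are separated, even if $B$ is diagonal.

### 3.3 Sharpness of the bit threshold

Let $\mathrm{OPT}_n(T,b)$ be the infimum of $\mathbb E\,\mathrm{Err}(\hat g)$ over all $(T,b)$-sketches.

**Theorem 7.** Fix $T\ge1$ and $\varepsilon>0$, and suppose that the function $np$ does not depend on $n$.

(1) If $b_n\to\infty$ and $b_n\le(\frac12-\varepsilon)\log_2n$, then $\mathrm{OPT}_n(T,b_n)\to R_T$.

(2) Consider the ScBM with two equally likely types, $g^y=g^z$, and $B=\mathrm{diag}(2,1)/n$. If $b_n\ge(\frac12+\varepsilon)\log_2n$, then $\limsup_n\mathrm{OPT}_n(T,b_n)<R_T$.

Hence neither the benchmark $R_T$ nor the base $4$ in (3.3) can be improved. The threshold is half the length of a node's name because a row sketch and a column sketch can each supply half of the bits that identify an edge.

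### 3.4 Tightness of the dichotomy

Consider the two-block model in which the row label $y_i$ and the column label $z_i$ are each uniform on $\{\pm1\}$, and
$$\mathbb P(A_{ij}=1\mid W)=\frac d{2n}(1+\theta y_iz_j),\qquad 0<\theta\le1.\tag{3.5}$$
It satisfies (C1) with $R_0=\frac12$. The next theorem adapts standard constructions to our cost model.

**Theorem 8.** Fix $\theta$, $c_0>0$ and $\varepsilon\in(0,\frac12)$. There is $C=C(\theta,c_0,\varepsilon)$ such that, for large $n$, each of the following suffices for expected misclustering rate at most $\varepsilon$ on both sides in (3.5).

(1) *Sampling.* At most $C(1+(\log n)/w)$ non-adaptive $w$-bit products, if $C\le d\le\sqrt n$ and $w\ge C$. In particular, a $(1,O(\log n))$-sketch suffices.

(2) *Projection.* At most $\lceil\log n/(\log d-C)\rceil+2$ adaptive $w$-bit products, if $c_0\log n\le d\le\sqrt n$ and $w\ge\log_2\log n+C$.

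If $\log d/\log\log n\to\infty$, the second algorithm uses $o(\log n)$ bits per node. Both terms on the left of (3.4) are therefore needed, and both have the right order.

## 4. Discussions

**On the number of products.** A sequence of $N$ products with $w$ bits is an $(N,Nw)$-sketch. Under the hypotheses of Theorem 8(2), Corollary 6 and Theorem 8 show that the least number of products achieving error $\varepsilon$ has order
$$1+\frac{\log n}{w+\log d}.$$
In particular, with boundedly many test vectors and $w=O(\log d)$, no modification of RP-SCC succeeds in $o(\log n/\log d)$ passes.

**On undirected networks.** Take $g^y=g^z$ and $B$ symmetric, and keep only the entries $A_{ij}$ with $i<j$. This gives an undirected block model in which each node knows its edges, so Corollary 6 applies to it as well. At constant degree, finding a partition correlated with a planted bisection takes $\Omega(\log n)$ rounds of the randomized one-bit broadcast congested clique.

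**On the limitations.** The bounds are asymptotic. A double-precision word exceeds $\log_2n$ bits at any realistic $n$, and Theorem 8(1) shows that no growing lower bound on passes is possible for such long words. We have not found the sharp constant for the number of passes. The exponents $10$ and $1/20$ in (3.3) come from the proof and are unlikely to be optimal.

## 5. Conclusion

Below $\frac12\log_2n$ bits per node, a sketch with few passes co-clusters no better than belief propagation run for the same number of rounds. Above that threshold it can. When degrees are uninformative, projection and sampling pay, up to constants, the two costs between which every algorithm must choose. The exact trade-off curve between passes and bits remains open.

## Appendix A. Proofs for the lower bound

Throughout, write $\alpha=\alpha_n$ and $p_e=p(W_i,W_j)$ for $e=(i,j)$.

### A.1 Proof of Lemma 3

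**Step 1: interpolation.** Put $\Theta_j=(W_j,G_j)$. Fix a set $J$ of nodes, to be chosen in Step 4, and let $\Theta=(\Theta_j)_{j\in J}$. For $s\in[0,1]$, let $S$ retain each edge of $G$ independently with probability $s$, and let $S_v$ be the edges of $S$ at $v$. Define
$$L_v=(W_v,S_v),\qquad Z_\tau=(M_{<\tau},L_{v(\tau)},\Theta),$$
$$\Delta(s)=\sum_\tau H(M_\tau\mid Z_\tau)-H(M\mid W,S,\Theta).$$
Then $\Delta(0)$ is the sum in (3.1), and $\Delta(1)=0$. All variables take finitely many values. Their probabilities are polynomials in $s$, and their supports are constant on $(0,1)$. So $\Delta$ is continuous on $[0,1]$ and smooth inside, and it suffices to bound $-\Delta'$ from above.

**Step 2: the derivative.** Let $\mu_e=\mathbb P(e\in G)\le\alpha$, and discard the pairs with $\mu_e=0$. Put $\mathbb P^e=\mathbb P(\,\cdot\mid e\in G\setminus S)$. If $X,Z$ are functions of $(W,G)$ and $\mathcal F\subseteq\mathcal E$, we claim that
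$$-\frac{\mathrm d}{\mathrm ds}H(X\mid Z,S\cap\mathcal F)=\sum_{e\in\mathcal F}\mu_e\,\mathbb E^e\log\frac{\mathbb P^e(X\mid Z,S\cap\mathcal F)}{\mathbb P(X\mid Z,S\cap\mathcal F)}.\tag{A.1}$$

Write the negative entropy as $\mathbb Ef(X,Z,S\cap\mathcal F)$, where $f$ is the logarithm of the conditional probability. The dependence of $f$ on $s$ contributes nothing to the derivative, since conditional probabilities sum to one. Differentiating the product law of the retention coins gives
$$\sum_{e\in\mathcal F}\mathbb E\Big[\mathbf 1\{e\in G\}\Big(f\big(X,Z,(S\cap\mathcal F)\cup\{e\}\big)-f\big(X,Z,(S\cap\mathcal F)\setminus\{e\}\big)\Big)\Big].$$
The coin of $e$ is independent of everything else. Hence, given $e\in G$, the triple $(W,G,S\setminus\{e\})$ has law $\mathbb P^e$. For the same reason, $\mathbb P(x\mid z,\sigma\cup\{e\})=\mathbb P^e(x\mid z,\sigma)$ when $e\notin\sigma$. This proves (A.1).

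For $e=(i,j)$ and each $\tau$ with $v(\tau)\in\{i,j\}$, set
$$\rho^e_\tau=\frac{\mathbb P^e(M_\tau\mid Z_\tau)}{\mathbb P(M_\tau\mid Z_\tau)},\qquad r^e=\frac{\mathbb P^e(M\mid W,S,\Theta)}{\mathbb P(M\mid W,S,\Theta)}.$$
We take $\rho^e_\tau=0$ where the value of $Z_\tau$ is $\mathbb P^e$-null. Let $\rho^e$ be the product of these $\rho^e_\tau$. Applying (A.1) to every term of $\Delta$ gives
$$-\Delta'(s)=\sum_e\mu_e\,\mathbb E^e\log(\rho^e/r^e).\tag{A.2}$$

**Step 3: one edge.** Fix $e=(i,j)$. If $i$ or $j$ lies in $J$, then each of $(\Theta,L_i)$ and $(\Theta,L_j)$ determines whether $e\in G\setminus S$. All the ratios then equal one under $\mathbb P^e$, and the term vanishes.

Otherwise, the status of $e$ is independent of $\Theta$ and of the other edges, given $W$. Therefore
$$\mu_e\mathbb P^e(W,S,\Theta)=\omega\,\mathbb P(W,S,\Theta),\qquad\omega=\frac{p_e\mathbf 1\{e\notin S\}}{1-sp_e}.\tag{A.3}$$
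Here $\omega$ is a function of $(L_i,L_j)$, with $0\le\omega\le2\alpha$ and $\mathbb E\omega=\mu_e$.

We truncate unlikely messages. Put
$$\Lambda=2^b/\delta,\qquad F_v=\prod_{\tau:\,v(\tau)=v}\mathbb P(M_\tau\mid Z_\tau),\qquad\psi_v=\mathbf 1\{F_v<1/\Lambda\}\log(1/F_v),$$
and let $Y=\rho^e\mathbf 1\{\min(F_i,F_j)\ge1/\Lambda\}$. Since $\rho^e\le1/(F_iF_j)$ and $1/\delta\le\Lambda$,
$$\log\rho^e\le\log(\delta+Y)+3(\psi_i+\psi_j).$$
By $\log x\le x-1$ and (A.3),
$$\mu_e\,\mathbb E^e\log\frac{\delta+Y}{r^e}\le\mathbb E[\omega(\delta+Y)]-\mu_e=\delta\mu_e+\mathbb E[\omega Y]-\mu_e.\tag{A.4}$$

To bound $\mathbb E[\omega Y]$, let $\tau_1<\dots<\tau_h$ be the times at which $i$ or $j$ speaks, so that $h\le2b$. Define
$$Y_0=\omega/(2\alpha),\qquad Y_l=Y_{l-1}\,\rho^e_{\tau_l}\,\chi_l,$$
where $\chi_l$ indicates that the factors of $F_{v(\tau_l)}$ up to time $\tau_l$ have product at least $1/\Lambda$. These partial products decrease, so $2\alpha Y_h=\omega Y$. Each endpoint contributes a factor of at most $\Lambda$, so $0\le Y_l\le\Lambda^2$.

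Fix $\tau=\tau_l$, and let $u$ be the endpoint that is not speaking. Then $Y_{l-1}$ is a function of $(Z_\tau,L_u)$, and $Y_l$ is a function of $(M_\tau,Z_\tau,L_u)$. Let $\mathbb Q$ keep the law of $(Z_\tau,L_u)$ but draw $M_\tau$ from $\mathbb P(\cdot\mid Z_\tau)$. The divergence of the true law from $\mathbb Q$ is
$$I_{\tau,u}:=I(M_\tau;L_u\mid Z_\tau).$$
Under $\mathbb Q$ we still have $Y_l\le\Lambda^2$. Moreover, $\rho^e_\tau$ has conditional mean at most one, so $\mathbb E_{\mathbb Q}Y_l\le\mathbb EY_{l-1}$.

Apply Lemma 9 to $\gamma Y_l/\Lambda^2$ with $\gamma=\delta/(2b)$. Since $\exp(\gamma x)\le1+\gamma(1+\gamma)x$ on $[0,1]$,
$$\mathbb EY_l\le(1+\gamma)\,\mathbb EY_{l-1}+\Lambda^2I_{\tau,u}/\gamma.$$
Iterate, using $(1+\gamma)^{2b}\le\exp(\delta)\le1+2\delta\le2$. This gives
$$\mathbb E[\omega Y]\le(1+2\delta)\mu_e+\frac{8\alpha b\Lambda^2}{\delta}\sum_{l=1}^hI_{\tau_l,u_l},$$
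where $u_l$ is the silent endpoint at time $\tau_l$. Insert this in (A.4) and sum over $e$. There are at most $n^2$ pairs, and at most two join any two nodes. Thus
$$-\Delta'(s)\le3nd\delta+\frac{16\alpha b\Lambda^2}{\delta}\sum_\tau\sum_{u\ne v(\tau)}I_{\tau,u}+3\sum_v\sum_{e\ni v}\mu_e\mathbb E^e\psi_v.\tag{A.5}$$

**Step 4: pinning.** Given $(\Theta_u,Z_\tau)$, the remaining randomness of $L_u$ consists of coins independent of $(W,G)$. Hence $I_{\tau,u}\le I(M_\tau;\Theta_u\mid Z_\tau)$.

Let $k=\lceil\delta n\rceil$, and draw independent uniform nodes $j_1,\dots,j_k$. Take $J=\{j_1,\dots,j_l\}$ with $l$ uniform on $\{0,\dots,k-1\}$. We compute each quantity for fixed $J$ and then average over $J$. Adding a uniform node $u$ to $J$ amounts to replacing $l$ by $l+1$, so the conditional entropies of $M_\tau$ telescope:
$$\mathbb E_J\,\frac1n\sum_uI(M_\tau;\Theta_u\mid Z_\tau)\le\frac{H(M_\tau)}k.$$
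Now $\sum_\tau H(M_\tau)\le nb$ and $\Lambda^2=n\delta^3$. For every $s$, the middle term of (A.5) therefore has average at most $16nd\delta b^2$.

**Step 5: the truncation error.** The conditional mean of $1/\mathbb P(M_\tau\mid Z_\tau)$ given $Z_\tau$ is at most the number of possible messages. The earlier factors of $F_{v(\tau)}$ are functions of $Z_\tau$. Hence $\mathbb E[1/F_v]\le2^b$.

Let $q=\lceil\log n\rceil$ and $q'=q/(q-1)\le2$. We have $8\le\Lambda\le n$, and $(\log x)^{q'}/x$ decreases for $x\ge8$. It follows that $\mathbb E\psi_v^{q'}\le\delta(\log\Lambda)^{q'}$. Since $\delta\ge1/n$,
$$\|\psi_v\|_{q'}\le3\delta\log n.$$

Given $W$, the count $N_v=|G_v\setminus S_v|$ is a sum of independent Bernoulli variables with mean at most $\lambda=2d(1-s)$. Such a sum satisfies $\mathbb E[N_vf(N_v)]\le\lambda\,\mathbb Ef(N_v+1)$ for nonnegative increasing $f$. Hence $\mathbb E(N_v+a)^{k}\le(\lambda+a)\,\mathbb E(N_v+a+1)^{k-1}$ for $a\ge0$ and $k\ge1$, and
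$$\mathbb EN_v^q\le\lambda(\lambda+1)\cdots(\lambda+q-1)\le(1-s)(2d+q)^q.$$
By Hölder's inequality,
$$\sum_{e\ni v}\mu_e\mathbb E^e\psi_v=\frac{\mathbb E[\psi_vN_v]}{1-s}\le3\delta(\log n)(2d+q)(1-s)^{1/q-1}.$$
The integral of the right side over $(0,1)$ is at most $Cd\delta\log^3n$.

**Step 6: part (1).** Integrate (A.5), average over $J$, and use $b\le\log n$. Some $J$ with $|J|\le\delta n$ then has $\Delta(0)\le C\Phi$. For this $J$,
$$H(\Theta)\le\delta n\Big(\log|\mathcal W|+2n\alpha\big(1+\log(1/\alpha)\big)\Big)\le C\Phi.$$
This proves (3.1).

**Step 7: part (2).** Let $\Delta_\tau$ be the $\tau$th summand in (3.1), and put $\phi_\tau=I(W_U;W_{U^c}\mid M_{\le\tau},\Theta)$. The chain rule gives
$$\phi_\tau-\phi_{\tau-1}=I(W_U;M_\tau\mid W_{U^c},M_{<\tau},\Theta)-I(W_U;M_\tau\mid M_{<\tau},\Theta).$$
If $v(\tau)\notin U$, the first term on the right is at most $\Delta_\tau$. If $v(\tau)\in U$, exchanging the roles of $U$ and $U^c$ gives $\phi_\tau-\phi_{\tau-1}\le\Delta_\tau$. Sum over $\tau$. Since the final $\phi_\tau$ is nonnegative,
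$$I(W_U;M_{>\tau_0}\mid M_{\le\tau_0},\Theta)\le I(W_U;W_{U^c}\mid\Theta)+\sum_\tau\Delta_\tau.$$
Removing $\Theta$ from the conditioning changes each mutual information by at most $H(\Theta)$. This proves (3.2). ∎

### A.2 Proof of Lemma 4

**The search.** Reveal $\mathcal N_r$ by breadth-first search. Initially only $V_0$ has been seen. Process the nodes of $V_{r-1}$ in order of distance, and then of index. When $u$ is processed, examine the unexamined pairs $(u,v)$ and $(v,u)$ in a fixed order. An edge to an unseen node $v$ is a *tree edge*, and $v$ becomes seen. Any other edge found is *surplus*. Let $\mathbb P$ denote the law of $(\mathcal N_r,W)$.

**A comparison law.** Grow independent copies of the branching process from the nodes of $V_0$, up to depth $r$. Give every non-root vertex an independent uniform name in $[n]$. Search this forest in the same order, breaking ties at random. Each child named $v$ of a processed vertex named $u$ produces the edge $(u,v)$ or $(v,u)$, according to its direction. The child is retained if its name is new; otherwise it is discarded with its descendants.

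Let $\mathcal N_r$ be the set of edges produced. A seen name receives the type of its retained vertex, and unseen names receive fresh independent types from $\pi$. Call the resulting law $\mathbb Q$. We claim that
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\kappa_r.\tag{A.6}$$

Under $\mathbb P$, an outcome has probability
$$\prod_v\pi(W_v)\prod_{e\in\mathcal N_r}p_e\prod_{e\text{ examined and absent}}(1-p_e).$$
Under $\mathbb Q$, the numbers of children with a given name, direction and type are independent Poisson variables. The same outcome occurs if every processed vertex has one child for each edge that it finds in the real search, has no other children, and all recorded types agree. Its probability is thus at least
$$\prod_v\pi(W_v)\prod_{e\text{ tree}}p_e\prod_{e\text{ surplus}}\bar p_e\prod_{u\in V_{r-1}}\exp(-\lambda(W_u)).$$
Here $\lambda(x)=n\sum_{x'}\pi(x')(p(x,x')+p(x',x))$. The number $\bar p_e$ is the average of $p_e$ over the type of the discarded child, so $\bar p_e\ge p_e\min_x\pi(x)$.

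Put $\Xi=\sum_x\big|\#\{v:W_v=x\}-n\pi(x)\big|$. Every pair joining $V_{r-1}$ to $V_r^c$ is examined and absent. Using $1-p_e\le\exp(-p_e)$, we obtain
$$\log\frac{\mathbb P}{\mathbb Q}\le C\cdot\#\{\text{surplus edges}\}+2\alpha|V_r|\big(\Xi+|V_r|\big).$$

At most $|V_r|^2$ pairs are examined with both ends already seen, and each is present with conditional probability at most $\alpha$. So the expected number of surplus edges is at most $\alpha\mathbb E|V_r|^2$. Also $\mathbb E\Xi^2\le|\mathcal W|n$. Finally, $|V_{r+1}|-|V_r|$ is conditionally dominated by a $\mathrm{Binomial}(2n|V_r|,\alpha)$ variable, so
$$\mathbb E|V_{r+1}|^2\le\big((1+2d)^2+2d\big)\mathbb E|V_r|^2\le D^2\,\mathbb E|V_r|^2.$$
Hence $\mathbb E|V_r|^2\le m^2D^{2r}$, and the Cauchy–Schwarz inequality gives (A.6).

**The two conclusions.** Under $\mathbb Q$, the seen set consists of $V_0$ and the endpoints of $\mathcal N_r$. The types inside and outside it are independent given $\mathcal N_r$. Mutual information is the least divergence from a product law, so (A.6) gives the first inequality.

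For the second, take the predictors that attain $\mathrm{Acc}(\mathcal N_r)$, extended arbitrarily off the support of $\mathbb P$. Let $X$ count their correct predictions. Under $\mathbb Q$, condition on the untyped trees, the names and the tie-breaks. These determine $\mathcal N_r$. The root types remain independent, each with the posterior given its own tree. Conditioning successively on the root types, and then averaging over the independent trees, gives for $t>0$
$$\mathbb E_{\mathbb Q}\exp(tX)\le\big(1+(\exp(t)-1)(1-R_r)\big)^m\le\exp\big(mt(1-R_r)+mt^2/8\big).$$
The last step is Hoeffding's lemma. Lemma 9 with $t=\sqrt{8\kappa_r/m}$ completes the proof. ∎

### A.3 Proof of Theorem 5

By conditioning on the seed, we may assume that the sketch is deterministic. Put $\delta=(4^b/n)^{1/5}$ and $\eta=D^{T+1}\sqrt\delta$. The error term in (3.3) is $C(\log n)^{5/2}\sqrt\eta$, so we may assume $\eta\le1$. Then $\delta\le\frac14$, $\alpha\le\frac12$ and $T\le b\le\log n$.

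Take $m=\lceil n\sqrt\delta D^{-T}\rceil$. Since $n\sqrt\delta D^{-T}\ge n\delta\ge1$, we have $m\le2n\sqrt\delta D^{-T}\le n$ and $mD^T\ge\sqrt n$. Consequently
$$\kappa_T/m\le C\eta,\qquad\Phi/m\le\eta\log^3n,\qquad1/m\le\eta.\tag{A.7}$$

Fix any set $V_0$ of size $m$. Replacing $Z$ by a function of $Z$ cannot increase $\mathrm{Acc}(Z)$. We also have
$$\mathrm{Acc}(Z,Z')\le\mathrm{Acc}(Z)+\sqrt{I(W_{V_0};Z'\mid Z)/(2m)}.\tag{A.8}$$
Indeed, the largest masses of two distributions differ by at most their total variation distance. Pinsker's inequality for each $v\in V_0$, followed by Jensen's inequality and the chain rule, gives (A.8).

Let $0\le r<T$ and $t=T-r$, and condition on $\mathcal N_r$. Given $W$, the pairs with no endpoint in $V_{r-1}$ are still independent, with their original probabilities. Each message is a function of earlier messages and of its sender's edges among these pairs. List the first $t$ passes as one sequence, with the nodes of $V_r$ speaking first in pass $t$. Apply Lemma 3(2) with $U=V_r$, average over $\mathcal N_r$, and use Lemma 4:
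$$I\big(W_{V_0};M_{t,V_r^c}\mid\mathcal N_r,\Pi_{t-1},M_{t,V_r}\big)\le\kappa_T+C\Phi.$$
Both $\mathcal N_r$ and $M_{t,V_r}$ are functions of $(\mathcal N_{r+1},\Pi_{t-1})$. So (A.7) and (A.8) give
$$\mathrm{Acc}(\mathcal N_r,\Pi_t)\le\mathrm{Acc}(\mathcal N_{r+1},\Pi_{t-1})+C\sqrt{\eta\log^3n}.$$
Chain these inequalities over $r=0,\dots,T-1$ and apply Lemma 4 once more:
$$\mathrm{Acc}(\Pi_T)\le1-R_T+CT\sqrt{\eta\log^3n}.$$

Let $\sigma^*$ be a permutation attaining $\mathrm{Err}(\hat g)$. Its entropy is at most $\log K^y!$. By (A.8),
$$\frac1m\sum_{v\in V_0}\mathbb P\big(\sigma^*(\hat g_v)=g^y(W_v)\big)\le\mathrm{Acc}(\Pi_T,\sigma^*)\le\mathrm{Acc}(\Pi_T)+C\sqrt\eta.$$
The average of the left side over all choices of $V_0$ is $1-\mathbb E\,\mathrm{Err}(\hat g)$. This proves (3.3). ∎

## Appendix B. Proofs for sharpness

### B.1 Proof of Theorem 7

(1) The lower bound is Theorem 5. For the upper bound we compute truncated universal covers, in the spirit of Angluin (1980).

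Let $\mathcal U_t(v)$ be the rooted tree of walks from $v$ of length at most $t$ that never use an edge twice in a row. Walks may traverse edges in either direction, and the tree records the directions. For an edge $e$ at $v$, let $\mathcal U_t(v,e)$ omit the branch that starts with $e$. All trees are taken up to isomorphism.

If $e$ joins $u$ and $v$, then $\mathcal U_t(u,e)$ is obtained from $\mathcal U_t(u)$ by deleting one branch of the form "$e$ followed by $\mathcal U_{t-1}(v,e)$". By induction on $t$, node $v$ can compute $\mathcal U_t(u,e)$ and $\mathcal U_t(v,e)$ from the trees $\mathcal U_{t'}(u),\mathcal U_{t'}(v)$ with $t'\le t$. It can then assemble $\mathcal U_{t+1}(v)$.

In pass $t$, let $v$ publish $\mathcal U_t(v)$. It publishes a failure symbol instead if this tree has more than $h$ vertices or a required earlier tree is missing. This costs $O(h)$ bits, so we may let $h\to\infty$ slowly. A node does not fail if its depth-$T$ neighborhood is a tree with at most $h$ vertices.

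Apply (A.6) with $m=1$ and fixed $r$. The divergence tends to zero, and under $\mathbb Q$ the names are distinct with probability tending to one. So the type and depth-$r$ neighborhood of a node converge in total variation to $(W_o,\mathcal T_r)$. Applying the Bayes rule to $\mathcal U_T(v)$ therefore gives error $R_T+o(1)$.

(2) In this model all vertices of the tree have the type of the root, and the mean number of children is $2$ for type 1 and $1$ for type 2. Suppose that an observed tree $\mathcal T_r$ has $a$ edges and $a'$ vertices at depth less than $r$. Its likelihood ratio, for type 1 against type 2, is $2^a\exp(-a')$.

If $\mathcal T_T$ is a path of length $T$ directed away from the root, the ratio is $(2/\mathrm e)^T<1$, and the Bayes rule chooses type 2. Let $\mathcal T^*$ be this path with $T+2$ out-children attached to its last vertex. At depth $T+1$, its ratio is $(4/\mathrm e)^{T+1}>1$. Changing the answer to type 1 on $\{\mathcal T_{T+1}=\mathcal T^*\}$ thus lowers the error by a positive constant. It remains to detect this event in $T$ passes.

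Run the algorithm of part (1) with $o(\log n)$ bits. Let $\Omega,\Gamma$ be independent uniform matrices in $\{0,1\}^{n\times k}$, where $k=\lceil\frac{1+\varepsilon}2\log_2n\rceil$. In the last pass, add the following messages, with flags that distinguish them.

- A node $i$ whose only edge is outgoing publishes $(A\Omega)_{i*}$.
- A node $j$ with exactly one incoming edge publishes $(A^\intercal\Gamma)_{j*}$.

The two cases are disjoint and each message has $k$ bits, so the budget is respected for large $n$.

For $i$ of the first kind, call a node $j$ of the second kind a *match* if
$$(A\Omega)_{i*}=\Omega_{j*}\quad\text{and}\quad(A^\intercal\Gamma)_{j*}=\Gamma_{i*}.$$
The neighbor of $i$ is a match whenever it is of the second kind. Given $A$, any other node is a match with probability at most $4^{-k}$. So $i$ has a false match with probability at most $n^{-\varepsilon}$.

If the neighborhood of $i$ is $\mathcal T^*$, then $i$ is of the first kind and its neighbor $j$ is of the second. Since $i$ has only one edge, the published tree $\mathcal U_T(j)$ determines $\mathcal U_{T+1}(i)$. The decoder changes its answer when $i$ has a unique match and the reconstructed tree is $\mathcal T^*$. This identifies the desired event with error probability $o(1)$. ∎

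### B.2 Proof of Theorem 8

Put $\bar p=d/(2n)$.

(1) We decode sparse rows from linear summaries, as in Becker et al. (2011), and use the cut-norm argument of Guédon and Vershynin (2016).

Let $\gamma\ge1$ be a large constant with $d\ge\gamma$. Let $A_0$ consist of the first $n_0=\lceil\gamma n/d\rceil$ columns of $A$, with labels $z_0$. The number $N_i$ of ones in row $i$ of $A_0$ satisfies $\mathbb EN_i^2\le6\gamma^2$. Put $k=\lceil6\gamma^2\rceil$, and call a row *light* if $N_i\le k$. One product reveals $\min(N_i,k+1)$ for all $i$.

There is a binary matrix $\Omega$, with $n_0$ rows and $O(k\log n)$ columns, in which distinct sets of at most $k$ rows have distinct sums. A random matrix has this property by a union bound. For a light row, the entries of $(A_0\Omega)_{i*}$ lie in $\{0,\dots,k\}$ and determine the row. One product can carry $\lfloor w/\log_2(k+1)\rfloor$ of these entries as digits in base $k+1$. So $O(1+(\log n)/w)$ non-adaptive products recover all light rows.

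Let $\tilde A$ be $A_0$ with the other rows set to zero. The expected number of edges lost is at most $\sum_i\mathbb EN_i^2/k\le n$. Define
$$\mathcal D=\max_{u,v}\big|u^\intercal(\tilde A-\bar p\mathbf 1\mathbf 1^\intercal-\bar p\theta yz_0^\intercal)v\big|,$$
where $u,v$ range over sign vectors. Given the labels, $u^\intercal A_0v$ is a sum of independent bounded terms with total variance at most $2\gamma n$. The missing diagonal changes its mean by at most $2\gamma$. Bernstein's inequality and a union bound over at most $4^n$ pairs give $\mathbb E\mathcal D\le C_1\sqrt\gamma\,n$, with $C_1$ absolute.

Let $(\hat y,\hat z_0)$ maximize $u^\intercal(\tilde A-\bar p\mathbf 1\mathbf 1^\intercal)v$ over sign vectors. Compare its value with that of $(y,z_0)$, and use $\bar pnn_0\ge\gamma n/2$. This gives
$$2\,\mathrm{Err}(\hat y)=1-\frac{|\langle\hat y,y\rangle|}n\le\frac{4\mathcal D}{\theta\gamma n}.$$
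The expected error is at most $\varepsilon$ for large $\gamma$. The same construction applied to $A^\intercal$ estimates $z$.

(2) We use a noisy power method (compare Hardt and Price, 2014) with subtractive dithering (Schuchman, 1964). Constants may depend on $\theta$ and $c_0$.

Let $P=\bar p(\mathbf 1\mathbf 1^\intercal+\theta yz^\intercal)$. Apply Lemma 10 to the bipartite graph with biadjacency matrix $A$. With probability $1-o(1)$,
$$\|A-P\|_2\le C\sqrt d,\qquad|\mathbf 1^\intercal y|\le n^{2/3},\qquad|\mathbf 1^\intercal z|\le n^{2/3}.$$
Fix such $A,y,z$. Let $\mathsf J$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $(\sigma_1,\hat u,\hat v)$ be the top singular triple of $\mathsf JA\mathsf J$. The matrix $\mathsf JP\mathsf J$ has rank one. By the inequalities of Weyl and Wedin, $\sigma_1\asymp d$ and the other singular values are $O(\sqrt d)$. Moreover, $\hat u$ and $\hat v$ are within $C/\sqrt d$ of $\pm y/\sqrt n$ and $\pm z/\sqrt n$.

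For a unit vector $x\perp\mathbf 1$, we have $|\mathbf 1^\intercal Ax|/\sqrt n\le C\sqrt d+dn^{-1/3}\le C\sqrt d$. Therefore
$$\langle\hat u,Ax\rangle=\sigma_1\langle\hat v,x\rangle,\qquad\|Ax-\sigma_1\langle\hat v,x\rangle\hat u\|_2\le C\sqrt d.\tag{B.1}$$

To round an entry $c$ of $Ax$, let $h$ be the least element of $\{2^j/n:j\ge0\}$ with $h\ge|c|$. Draw a fresh shared $\zeta$, uniform on $[-\frac12,\frac12]$. Publish $h$, the sign of $c$, and the integer $\iota$ nearest to $c/h+\zeta$. Since $|c|\le\sqrt n$, this takes $\log_2\log n+O(1)$ bits. The decoded value $h(\iota-\zeta)$ differs from $c$ by a uniform variable on $[-h/2,h/2]$. The error vector $\xi$ thus has independent symmetric uniform coordinates, and $\|\xi\|_2\le\|Ax\|_2+1$.

Let $x'$ be $\mathsf J(Ax+\xi)$ normalized to unit length. Put
$$a=|\langle\hat v,x\rangle|,\qquad a'=|\langle\hat u,x'\rangle|,\qquad X=\frac{\langle\hat u,\xi\rangle}{\sigma_1\langle\hat v,x\rangle}.$$
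By (B.1),
$$\frac1{a'}\le\frac1{|1+X|}\Big(2+\frac C{a\sqrt d}\Big).$$
Given $x$, the variable $X$ has a symmetric log-concave density. Such a density is at most $1/(2|t|)$ at $t$, so $\mathbb E\big[|1+X|^{-1/2}\mid x\big]\le C$. It follows that
$$\mathbb E(a')^{-1/2}\le C+Cd^{-1/4}\,\mathbb Ea^{-1/2}.$$

Start from a uniform unit vector in $\mathbf 1^\perp$, for which $\mathbb Ea^{-1/2}\le Cn^{1/4}$, and alternate between $A$ and $A^\intercal$. After $\lceil\log n/(\log d-C)\rceil$ steps, and at every later step, $\mathbb Ea^{-1/2}\le C$.

By (B.1), $Ax$ is within $C\sqrt d$ of $\pm\sigma_1ay/\sqrt n$. Its signs therefore have misclustering rate at most
$$\min\{1,C/(a^2d)\}\le Cd^{-1/4}a^{-1/2}.$$
The same holds for $A^\intercal$ and $z$. So the next two products estimate both label vectors with expected error $O(d^{-1/4})+o(1)$. ∎

## Appendix C. Auxiliary lemmas

**Lemma 9 (Donsker–Varadhan inequality).** For probability measures $\mathbb P,\mathbb Q$ on a finite set and any real function $f$,
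$$\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}\exp(f).$$

**Lemma 10 (Lei and Rinaldo, 2015, Theorem 5.2).** Let $A$ be the adjacency matrix of an undirected random graph on $n$ nodes with independent edges. Suppose that $n\max_{ij}\mathbb EA_{ij}\le d$ and $d\ge c_0\log n$, where $c_0>0$. For every $r>0$ there is $C=C(r,c_0)$ such that $\|A-\mathbb EA\|_2\le C\sqrt d$ with probability at least $1-n^{-r}$.
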